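# ON HÖLDER METRIC REGULARITY OF MAPPINGS WITHOUT REGULAR POINTS

Claude

*Autonomous unpublished manuscript*

For $m\geqslant 2$, $n\geqslant m+2$ and $r>2$ we construct a Lipschitz, everywhere differentiable mapping of $\mathbb R^n$ into $\mathbb R^m$ whose derivative has rank at most one at every point, and which is nevertheless metrically regular of order $r$ around every point. In particular it is open. No such mapping exists when $n\leqslant m+1$ or $r<2$.

## 0. INTRODUCTION

Most theorems on metric regularity carry information from a derivative to the mapping. The model is the theorem of Graves [**8**], in which a surjective derivative yields a linear estimate for the distance to the solutions of $f(x)=y$. Estimates with a nonlinear rate $\delta$ (see Definition 0.1) were studied by Frankowska [**5**] and by Borwein and Zhuang [**1**]. Jourani [**12**] showed that they too are inherited from a suitable strict derivative. For later developments see [**2, 6, 10, 14**].

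We ask how much information travels in the opposite direction. If $f\colon\mathbb R^n\to\mathbb R^m$ is regular at a linear rate, then $Df(x)$ is onto wherever it exists. For a nonlinear rate this can fail at individual points, as $x\mapsto x^3$ shows, and whole segments can be collapsed [**11**]. In the familiar classes of mappings, however, openness alone makes the points with surjective derivative dense. For $C^1$ mappings this follows from the rank theorem, for semialgebraic ones from the tame Sard theorem (see [**9**]), and for Lipschitz ones with $n=m$ from the area formula. One might therefore expect that a differentiable mapping which is Hölder regular throughout a region has a surjective derivative somewhere in it.

This is false. If $m\geqslant2$, $n\geqslant m+2$ and $r>2$, there is a Lipschitz, everywhere differentiable mapping which is regular of order $r$ around every point and has rank at most one at every point (Theorem 1.1). Thus $m$ equations can be stably solvable at every point, for any prescribed $m$, while their linearisation never reaches more than one direction.

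Both thresholds are exact for mappings of rank at most one: there is no such mapping if $n\leqslant m+1$ or $r<2$ (Theorem 1.5). For two Lipschitz equations this settles the converse question in every dimension and for every order $r\neq2$ (Corollary 1.6). We leave open the order $r=2$. For $m\geqslant3$ we also leave open whether ranks between $2$ and $m-1$ allow smaller $r$ or $n=m+1$.

The closest earlier result is Kaufman's $C^1$ mapping of a cube onto a square with rank at most one [**13**]; see [**7**] for later examples of deficient rank. By the rank theorem, Kaufman's mapping is open on no open set. Wilson's mappings [**18**] are open and raise dimension, so they cannot be Lipschitz. We know of no earlier open mapping between Euclidean spaces, either Lipschitz or differentiable, whose derivative is nowhere onto. We borrow the nesting of bump functions from Kaufman, and our proof of everywhere differentiability adapts an idea of Pompeiu [**15**]. The proof of sharpness uses the factorisation through trees of Wenger and Young [**17**], in the form given by Esmayli and Hajłasz [**3**].

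We write $|\cdot|$ for the Euclidean norm. The target space $\mathbb R^m$ carries the maximum norm $\|\cdot\|$. Closed balls are denoted by $B(x,t)$, the distance to a set by $d(x,A)$, and Lipschitz constants by $\operatorname{Lip}$. The function $\delta\colon\mathbb R_+\to\mathbb R_+$ is continuous and strictly increasing, with $\delta(0)=0$.

**DEFINITION 0.1:** A continuous mapping $f$ is *$\delta$-regular around* $x_0$ if there is $K>0$ such that
$$d(x,f^{-1}(y))\leqslant K\delta^{-1}(\|y-f(x)\|)$$
for all $(x,y)$ near $(x_0,f(x_0))$. When $\delta(t)=t^r$ we say that $f$ is *regular of order $r$* around $x_0$.

**REMARK.** This is Definition 1.1 of [**12**] for single-valued mappings. It implies that, for some $c>0$,
$$B(f(x),\delta(ct))\subset f(B(x,t)) \tag{0.1}$$
for all $x$ near $x_0$ and all small $t>0$.

## 1. THE MAIN RESULT

**THEOREM 1.1.** *Let $m\geqslant2$, $n\geqslant m+2$ and $r>2$. There is a mapping $f\colon\mathbb R^n\to\mathbb R^m$ such that:*

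(i) *$f$ is Lipschitz and Fréchet differentiable at every point;*

(ii) *$\operatorname{rank}Df(x)\leqslant1$ for every $x$;*

(iii) *$f$ is regular of order $r$ around every point.*

The mapping is a sum of vector multiples of scalar bumps. Each bump is placed where all the earlier ones are constant, which keeps the rank at most one. A bump with bounded support would create local extrema and destroy openness. Our bumps are therefore supported in unbounded tubes, and the set of values taken in a tube keeps growing along it.

The first lemma provides the cross-section of a bump. It has flat spots near every point, at a sequence of scales, with accurately prescribed heights.

**LEMMA 1.2.** *Let $\nu\geqslant2$, $0<\varepsilon<1/10$ and $I=[0,1]^\nu$. There are numbers $\lambda_k\in(0,1)$ with $\lambda_{k+1}=\lambda_k^{1+\varepsilon}$ and a Lipschitz, everywhere differentiable function $\varphi\colon\mathbb R^\nu\to[0,1]$ with the following properties. It has compact support in $\operatorname{int}I$ and equals $1$ on some ball. For each $\zeta\in I$ and $k\geqslant1$ there is a ball $B(p,\frac12\lambda_k^{1-\varepsilon})\subset I$ on which $\varphi$ is constant, and such that*
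$$|p-\zeta|\leqslant3\lambda_k^{1-5\varepsilon},\qquad|\varphi(p)-\varphi(\zeta)|\leqslant\lambda_k. \tag{1.2.1}$$

**PROOF:** The constants $C$ in this proof do not depend on $k$ or $\lambda_1$, and $\lambda_1$ is taken sufficiently small. Put
$$R_k=\lambda_k^{1-\varepsilon},\quad w_k=\lambda_k^{1-2\varepsilon},\quad t_k=\lambda_k^{1-5\varepsilon},\quad e_k=(R_k/w_k)^{1/2}=\lambda_k^{\varepsilon/2}.$$

*Collapsing maps.* Let $\kappa_k(z)=z-\big(1-\sqrt{R_k/|z|}\big)_+^2z$. This is a $C^1$ mapping, equal to $z$ for $|z|\leqslant R_k$, and $|\kappa_k(z)|\leqslant2\sqrt{R_k|z|}$. The derivative of $z-\kappa_k(z)$ is symmetric, with eigenvalues $1-\omega$ and $(1-\omega)^2$, where $\omega=\min\{1,\sqrt{R_k/|z|}\}$.

Fix a smooth $\chi\colon\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For a nonempty $4w_k$-separated set $\Lambda_k\subset\mathbb R^\nu$, to be chosen below, set
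$$c_k(z)=z-\sum_{p\in\Lambda_k}\chi(|z-p|/w_k)\,\kappa_k(z-p),\qquad\omega_k(z)=\min\big\{1,\sqrt{R_k/d(z,\Lambda_k)}\big\}.$$
Where $d(z,\Lambda_k)\geqslant w_k/2$, both $\omega_k$ and $|Dc_k-\mathrm{Id}|$ are at most $Ce_k$. Hence, everywhere,
$$|c_k(z)-z|\leqslant2e_kw_k,\quad|Dc_k|\leqslant1-\omega_k+Ce_k,\quad|Dc_k-\mathrm{Id}|\leqslant2\omega_k+Ce_k. \tag{1.2.2}$$
On $B(p,w_k)$ the mapping $c_k$ is radial. It sends $B(p,R_k)$ to $p$, and its radial profile is strictly increasing beyond $R_k$. Thus $c_k$ is a proper surjection with connected fibres, so the inverse image of a continuum is a continuum.

We also have, for all $z$ and $h$,
$$|c_k(z+h)-c_k(z)-h|\leqslant C(\omega_k(z)+e_k)|h|. \tag{1.2.3}$$
For $|h|\geqslant w_k$ this follows from the first estimate in (1.2.2). Otherwise the segment $[z,z+h]$ meets at most one ball $B(p,w_k)$. We then integrate the third estimate along it, using
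$$\int_0^1\big||z-p|-\theta|h|\big|^{-1/2}d\theta\leqslant4|z-p|^{-1/2}.$$

For small $\lambda_1$, all compositions $c_k\circ\dots\circ c_j$ are $2$-Lipschitz and move points by at most $1/32$. As $j\to\infty$ they converge uniformly to mappings $\Psi_k=c_k\circ\Psi_{k+1}$ with $|\Psi_k(z)-z|\leqslant4\lambda_k^{1-3\varepsilon/2}$. In particular
$$|\Psi_k(z)-z|\leqslant t_k,\qquad|\Psi_{k+1}(z)-z|\leqslant R_k/2. \tag{1.2.4}$$

Let $o$ be the centre of $I$. Fix a smooth function $\varphi_0$ of $|z-o|$ with values in $[0,1]$, equal to $1$ for $|z-o|\leqslant1/8$ and to $0$ for $|z-o|\geqslant1/4$. Put
$$\varphi_k=\varphi_0\circ c_1\circ\dots\circ c_k,\qquad\varphi=\varphi_0\circ\Psi_1=\varphi_{k-1}\circ\Psi_k.$$
These functions have the common Lipschitz constant $L=2\operatorname{Lip}\varphi_0$. Moreover $\varphi=1$ on $B(o,1/16)$ and $\varphi=0$ outside $B(o,9/32)$.

*Choice of $\Lambda_k$.* Given $\varphi_{k-1}$, let $\Lambda_k$ be maximal among the $4w_k$-separated sets in which any two distinct points satisfy
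$$|p-p'|\geqslant t_k\quad\text{or}\quad|\varphi_{k-1}(p)-\varphi_{k-1}(p')|\geqslant\lambda_k. \tag{1.2.5}$$
We claim that for every $z$ there is $p\in\Lambda_k$ with $|p-z|\leqslant2t_k$ and $|\varphi_{k-1}(p)-\varphi_{k-1}(z)|\leqslant\lambda_k$.

Every point lies in a sphere or ball of diameter at least $1/4$ on which $\varphi_0$ is constant. Taking inverse images, we find a continuum $E\ni z$ of diameter at least $1/8$ on which $\varphi_{k-1}$ is constant. Suppose the claim fails at $z$. By maximality, each point of $E\cap B(z,t_k)$ is then within $4w_k$ of some $p\in\Lambda_k$. These points $p$ lie in $B(z,2t_k)$, and their values differ from $\varphi_{k-1}(z)$ by at most $4Lw_k$. By (1.2.5) there are at most $Cw_k/\lambda_k$ of them. Since $E$ has points at every distance in $[0,t_k]$ from $z$, we get $t_k\leqslant Cw_k^2/\lambda_k=C\lambda_k^{1-4\varepsilon}$. This is false for small $\lambda_1$, and the claim follows.

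Apply the claim to $z=\Psi_k(\zeta)$, for which $\varphi_{k-1}(z)=\varphi(\zeta)$. By (1.2.4), $\Psi_k=p$ on $B(p,R_k/2)$, so $\varphi=\varphi_{k-1}(p)$ on this ball and (1.2.1) holds. If $|\zeta-o|<3/8$, the ball lies in $I$. If $|\zeta-o|\geqslant3/8$, take instead a ball of radius $R_k/2$ in $I$ whose centre is within $\sqrt\nu R_k$ of $\zeta$. Then $\varphi$ vanishes both on this ball and at $\zeta$.

*Differentiability.* Fix $z$, and put $\theta_k=\omega_k(\Psi_{k+1}(z))$ and $A_k=D\varphi_{k-1}(\Psi_k(z))$.

If $\sum\theta_k=\infty$, the chain rule and (1.2.2) give $A_k\to0$. Since
$$\limsup_{h\to0}|\varphi(z+h)-\varphi(z)|/|h|\leqslant2|A_k|$$
for every $k$, we obtain $D\varphi(z)=0$.

If $\sum\theta_k<\infty$, put $h_k=\Psi_k(z+h)-\Psi_k(z)$. Then $h_k\to h$, and $|h_k-h_{k+1}|\leqslant C(\theta_k+e_k)|h|$ by (1.2.3). Thus $|h_k-h|\leqslant\eta_k|h|$, where $\eta_k\to0$ does not depend on $h$. It follows that
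$$\limsup_{h\to0}|\varphi(z+h)-\varphi(z)-A_kh|/|h|\leqslant L\eta_k.$$
Any cluster point of the bounded sequence $(A_k)$ is therefore the derivative of $\varphi$ at $z$. ∎

The second lemma allows a new tube to begin at an arbitrary height inside an old one.

**LEMMA 1.3.** *Let $T\geqslant10$, and let $\varrho(\xi,t)$ be the distance from $(\xi,t)$ to the ray $\{0\}\times[T,\infty)$. Divide $[0,3]\times\mathbb R_+$ into the inner part $\{\varrho\leqslant1\}$ and the outer part $\{\varrho\geqslant1\}$. Each part admits a bi-Lipschitz homeomorphism $(u,\sigma)$ onto $[0,1]\times\mathbb R_+$, of class $C^1$ in the interior and with constants independent of $T$, such that*
$$u=\varrho,\quad t-T\leqslant\sigma\leqslant t-T+2\quad\text{on the inner part},$$
$$t-1\leqslant\sigma\leqslant t\quad\text{on the outer part}.$$

**PROOF:** Off the ray, $\varrho$ is $C^1$, with $\varrho_\xi\geqslant0\geqslant\varrho_t$ and $\varrho_\xi-\varrho_t\geqslant1$. On the inner part take $u=\varrho$ and $\sigma=\xi+t-T+\varrho$. The Jacobian is $\varrho_\xi-\varrho_t\geqslant1$.

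On the outer part put $q=\varrho-1$ and $\mu=\xi q/(\xi+q)$, with $\mu=0$ when $\xi=q=0$. Take
$$u=\frac{\mu}{\mu+3-\xi},\qquad\sigma=t-\frac{(3-\xi)t}{6(1+t)}.$$
We have $1/2\leqslant\mu+3-\xi\leqslant3$ and $\nabla\mu=(q^2\nabla\xi+\xi^2\nabla q)/(\xi+q)^2$. Hence, in the interior, $u_\xi>0\geqslant u_t$ and $u_\xi-u_t\geqslant1/6$. For $t\leqslant1$ we have $q\geqslant\xi$, and so $u_\xi\geqslant1/12$. Also $\sigma_t\geqslant1/2$ and $\sigma_\xi\geqslant0$, with $\sigma_\xi\geqslant1/12$ for $t\geqslant1$. The Jacobian $u_\xi\sigma_t-u_t\sigma_\xi$ is therefore at least $1/72$. On each horizontal section of this part, $u$ increases from $0$ to $1$.

In both parts each level set of $u$ is a curve along which $\xi$ and $t$ are nondecreasing and $\sigma$ increases from $0$ to $\infty$. So $(u,\sigma)$ is a homeomorphism onto $[0,1]\times\mathbb R_+$. Its derivative and the inverse of its derivative are bounded independently of $T$. Finally, any two points of a part are joined within it by a path of length at most a fixed multiple of their distance. The bi-Lipschitz bounds follow. ∎

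The growth of the set of values along a tube is controlled by the following functions. Put
$$\tau_*(y)=\max\{0,(2-\|y\|)^{-1/\varepsilon}-1\}\ \text{ if }\|y\|<2,\qquad\tau_*(y)=\infty\ \text{ otherwise}.$$

**DEFINITION 1.4:** A *schedule* is a function $\tau\colon\mathbb R^m\to[0,\infty]$ such that $\tau(0)=0$, $\tau\geqslant\tau_*$, and $\{\tau\leqslant s\}$ is a product of closed intervals for each $s\in\mathbb R_+$.

One should think of $\tau(y)$ as the height from which the value $y$ is allowed. The function $\tau_*$ is itself a schedule. For any schedule,
$$\tau(y')\leqslant\tau(y)\quad\text{if each }y'_i\text{ lies between }0\text{ and }y_i. \tag{1.4.1}$$

**PROOF OF THEOREM 1.1:** Choose $0<\varepsilon<1/10$ with $(2+\varepsilon)/(1-6\varepsilon)\leqslant r$. Put $\nu=n-1$ and take $\varphi$ from Lemma 1.2. Let $H=I\times\mathbb R_+\subset\mathbb R^n$. We call $s$ the *height* of the point $(z,s)\in H$.

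*Step 1: Subdivision of $H$.* Let $\Omega$ be the open set of points of $\operatorname{int}I$ near which $\varphi$ is constant. By Whitney's decomposition [**16**, Chapter VI], $\Omega$ is a union of closed cubes $Q$ with disjoint interiors such that
$$\operatorname{diam}Q\leqslant d(Q,\mathbb R^\nu\setminus\Omega)\leqslant4\operatorname{diam}Q.$$
Let $\ell_Q$ be the side of $Q$, and let $\varphi_Q$ be the constant value of $\varphi$ on $Q$. Let $\pi_Q$ be the homothety of ratio $1/\ell_Q$ which maps $Q\times\mathbb R_+$ onto $H$. Fix a cube $Q_0$ with $\varphi_{Q_0}=1$.

Let $N$ be a large integer. Dividing $I$ into $N^\nu$ equal cubes divides $H$ into $N^\nu$ columns. In each column use the affine coordinates $\xi\in[-3,3]$ and $\zeta_2,\dots,\zeta_\nu\in[0,1]$, obtained by rescaling $z_1,\dots,z_\nu$, together with $t=Ns$.

Given $T\geqslant10$, apply Lemma 1.3 to $(|\xi|,t)$ on each side of $\xi=0$. This divides the column into two inner and two outer closed *pieces*. Each piece $P$ is mapped onto $H$ by $\Theta_P=(u,\zeta_2,\dots,\zeta_\nu,\sigma)$, and
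$$\operatorname{Lip}\Theta_P\leqslant C_0N,\qquad\operatorname{Lip}\Theta_P^{-1}\leqslant C_0/N,$$
where $C_0\geqslant1$ does not depend on $N$ or $T$. Put
$$a_Q=\frac{\ell_Q^{1+\varepsilon}}{2C_0N},\qquad a_0=a_{Q_0},\qquad V=\{v\in a_0\mathbb Z^m:\|v\|<2\}.$$

The set $V$ has $O(N^m)$ elements, and $\nu\geqslant m+1$. We can therefore fix $N\geqslant11$ so large that $V$ has at most $N^\nu$ elements and $(2C_0N)^\varepsilon\geqslant2C_0^2$. Then
$$a_Q\leqslant1/2,\qquad N/\ell_Q\leqslant1/a_Q,\qquad C_0\ell_Q/N\leqslant a_Q^{1-\varepsilon}. \tag{1.1.1}$$
Label the columns by elements of $V$, using each element at least once.

Now let $\tau$ be a schedule. Replace every label $v$ with $\tau(v)=\infty$ by $0$, and subdivide each column with label $v$ using $T=N\tau(v)+10$. Put $v_P=v$ for its inner pieces and $v_P=0$ for its outer pieces. If $x\in P$ has height $s$ and $\Theta_P(x)=(\zeta,\sigma)$, Lemma 1.3 gives
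$$\sigma\leqslant N(s-\tau(v_P))\leqslant\sigma+10. \tag{1.1.2}$$
For each piece $P$ and each Whitney cube $Q$ define
$$\tau_{P,Q}(y)=\max\Big\{\tau_*(y),\ \frac N{\ell_Q}\big(\tau(\varphi_Qv_P+a_Qy)-\tau(v_P)\big)\Big\}. \tag{1.1.3}$$
This function vanishes at $0$ by (1.4.1), and its sublevel sets are intersections of products of closed intervals. So it is again a schedule.

*Step 2: Construction of the mappings.* Let $\mathcal G$ be the space of Lipschitz, everywhere differentiable mappings $\mathbb R^n\to\mathbb R^m$ which vanish outside $\operatorname{int}H$. With the norm $\operatorname{Lip}$ it is a Banach space, and convergence in $\mathcal G$ implies uniform convergence of the mappings and their derivatives. The derivative of a member of $\mathcal G$ vanishes on $\partial H$, because each boundary point belongs to a closed half-space on which the mapping is zero.

We seek a bounded family $(g_\tau)$ in $\mathcal G$, indexed by the schedules, such that for $x\in P$ and $\Theta_P(x)=(\zeta,\sigma)$,
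$$g_\tau(x)=\varphi(\zeta)v_P+\sum_Qa_Q\,g_{\tau_{P,Q}}(\pi_Q(\zeta,\sigma)). \tag{1.1.4}$$
If $\zeta\in Q$, only the term with index $Q$ can be nonzero. If $\zeta\notin\Omega$, the sum vanishes.

On a column with label $v$ the first term equals $\varphi(\varrho,\zeta_2,\dots,\zeta_\nu)v$. It vanishes near the boundary of the column and near $\varrho=0$. Elsewhere $\varrho$ is $C^1$, also across $\xi=0$. The first terms therefore define a member of $\mathcal G$ of rank at most one, whose norm is bounded independently of $\tau$.

Insert into the sum any family whose norms are at most $L$. The terms are nonzero on disjoint open sets, so the Lipschitz constant of any partial sum is at most the supremum of those of its terms. The term with index $Q$ has Lipschitz constant at most $L\ell_Q^\varepsilon/(2C_0N)$, and only finitely many $\ell_Q$ exceed a given positive number. Hence the sum converges in $\mathcal G$, and its norm is at most $L/(2C_0N)$.

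Compose this sum with $\Theta_P$ and extend it by zero outside $P$. The result has Lipschitz constant at most $L/2$. It is differentiable inside $P$ by the chain rule. It has derivative zero on $\partial P$, because $\Theta_P$ is Lipschitz and maps $\partial P$ into $\partial H$. Since the pieces have disjoint interiors, the right side of (1.1.4) is an affine contraction of ratio $1/2$ on the space of bounded families. Let $(g_\tau)$ be its fixed point.

We claim that for every schedule $\tau$,
$$\operatorname{rank}Dg_\tau\leqslant1\ \text{ everywhere},\qquad\tau(g_\tau(z,s))\leqslant s\ \text{ on }H. \tag{1.1.5}$$
Both conditions are closed and hold for the zero family. It is enough to check that the contraction preserves them.

If one of the terms in the sum has nonzero derivative at $x$, then $x$ is interior to its piece and $\zeta$ is interior to $Q$. Near $x$ all the other terms of (1.1.4) are constant. This proves the first assertion.

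For the second we show that, for $x\in P$ and $\Theta_P(x)=(\zeta,\sigma)$,
$$N\big(\tau(g_\tau(x))-\tau(v_P)\big)\leqslant\sigma. \tag{1.1.6}$$
If $\zeta\notin\Omega$, this follows from (1.4.1). If $\zeta\in Q$, it follows from (1.1.3) and the second condition for $\tau_{P,Q}$, since $\pi_Q(\zeta,\sigma)$ has height $\sigma/\ell_Q$. Together with (1.1.2), it gives $\tau(g_\tau(x))\leqslant s$.

Thus the fixed point satisfies (1.1.5) and (1.1.6). In particular $\|g_\tau\|<2$.

*Step 3: Every allowed value is attained.* We prove that, for $s\in\mathbb R_+$,
$$\tau(y)\leqslant s\quad\Longrightarrow\quad y=g_\tau(z,s')\ \text{ for some }(z,s')\in H\text{ with }|s'-s|\leqslant1. \tag{1.1.7}$$
By compactness it suffices to attain $y$ up to an error $4a_0^k$, for every $k$. We use induction on $k$, for all $\tau$, $y$ and $s$ at once. The case $k=0$ is clear.

Round the coordinates of $y$ towards zero to obtain $v\in V$ with $y=v+a_0y'$ and $\|y'\|\leqslant1$. By (1.4.1), $\tau(v)\leqslant s$, so there is an inner piece $P$ with $v_P=v$. Put $\sigma=N(s-\tau(v))$. Then $\tau_{P,Q_0}(y')\leqslant\sigma/\ell_{Q_0}$.

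By the induction hypothesis there is $(\zeta,\sigma')\in Q_0\times\mathbb R_+$, with $|\sigma'-\sigma|\leqslant1$, at which $g_{\tau_{P,Q_0}}\circ\pi_{Q_0}$ is within $4a_0^k$ of $y'$. By (1.1.4), $g_\tau$ is within $4a_0^{k+1}$ of $y$ at $\Theta_P^{-1}(\zeta,\sigma')$. By (1.1.2), the height of this point differs from $s$ by at most $11/N\leqslant1$. This proves (1.1.7).

*Step 4: Choice of a tube near a given point.* Write $g=g_{\tau_*}$. A *tube* $\alpha$ is a finite sequence of pairs $(P,Q)$, chosen successively by starting from $\tau_*$ and passing each time from $\tau$ to $\tau_{P,Q}$. The empty sequence is allowed, and the initial segments of $\alpha$, including $\alpha$, are called its *ancestors*.

Let $\tau_\alpha$ be the resulting schedule, $a_\alpha$ the product of the numbers $a_Q$, and $E_\alpha\colon H\to H$ the composition of the mappings $\Theta_P^{-1}\circ\pi_Q^{-1}$. By (1.1.4) and (1.1.1),
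$$g\circ E_\alpha=b_\alpha+a_\alpha g_{\tau_\alpha},\qquad\operatorname{Lip}E_\alpha\leqslant a_\alpha^{1-\varepsilon}. \tag{1.1.8}$$
Here $b_\emptyset=0$, and appending $(P,Q)$ to $\alpha$ adds $a_\alpha\varphi_Qv_P$ to $b_\alpha$. For $y\in\mathbb R^m$ put $[y]_\alpha=(y-b_\alpha)/a_\alpha$.

Fix $S\geqslant1$, a point $x\in H$ of height at most $S$, and $0<a\leqslant1$. Let $y_0=g(x)$. From now on the positive constants $c$ and $C$ may depend on $S$ and on the fixed data, but not on $x$ or $a$. We shall find a tube $\alpha$ with $a_\alpha\geqslant a$ and a point $\hat x\in H$ of height $\hat s$ such that
$$|E_\alpha(\hat x)-x|+\operatorname{Lip}E_\alpha\leqslant Ca^{1-6\varepsilon},\qquad\tau_\alpha([y_0]_\alpha)\leqslant\hat s, \tag{1.1.9}$$
$$\tau_*([y_0]_\gamma)\leqslant S/a\quad\text{for every ancestor }\gamma\text{ of }\alpha. \tag{1.1.10}$$

Let $\beta$ be a longest tube with $x\in E_\beta(H)$ and $a_\beta\geqslant a$. For each ancestor $\gamma$ of $\beta$ write $x=E_\gamma(x_\gamma)$. By (1.1.1) and (1.1.2), the height of $x_\gamma$ is at most $S/a_\gamma\leqslant S/a$. Since $[y_0]_\gamma=g_{\tau_\gamma}(x_\gamma)$, (1.1.5) shows that these ancestors satisfy the inequality in (1.1.10).

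Put $\lambda=a/a_\beta$, and let $k_0$ be a large fixed integer. If $\lambda>\lambda_{k_0}$, take $\alpha=\beta$ and $\hat x=x_\beta$. Then (1.1.9) follows from (1.1.5) and (1.1.8).

Otherwise $\lambda_{k+1}<\lambda\leqslant\lambda_k$ for some $k\geqslant k_0$, and so $\lambda_k\leqslant\lambda^{1-\varepsilon}$. Let $P$ be a piece for $\tau_\beta$ containing $x_\beta$, and write $\Theta_P(x_\beta)=(\zeta,\sigma)$. By the choice of $\beta$, either $\zeta\notin\Omega$ or $\zeta$ lies in a cube $Q$ with $a_Q<\lambda$. In both cases
$$\big\|[y_0]_\beta-\varphi(\zeta)v_P\big\|\leqslant2\lambda,\qquad d(\zeta,\mathbb R^\nu\setminus\Omega)\leqslant C\lambda^{1-\varepsilon}.$$
Take the point $p$ given by Lemma 1.2 for $\zeta$ and $k$, and a Whitney cube $Q'$ containing $p$. Then
$$|p-\zeta|\leqslant3\lambda^{1-6\varepsilon},\qquad c\lambda_k^{1-\varepsilon}\leqslant\ell_{Q'}\leqslant C\lambda^{1-6\varepsilon}.$$
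In particular $a_{Q'}\geqslant c\lambda_k^{1-\varepsilon^2}\geqslant4\lambda_k$, provided $k_0$ was chosen large enough.

Let $\alpha$ be $\beta$ followed by $(P,Q')$, and let $\hat x=\pi_{Q'}(p,\sigma)$. Then $a_\alpha\geqslant a$, and
$$|E_\alpha(\hat x)-x|+\operatorname{Lip}E_\alpha\leqslant Ca_\beta^{1-\varepsilon}\lambda^{1-6\varepsilon}\leqslant Ca^{1-6\varepsilon}.$$
Moreover $\|[y_0]_\alpha\|\leqslant(2\lambda+2\lambda_k)/a_{Q'}\leqslant1$, so $\tau_*([y_0]_\alpha)=0$. Finally (1.1.3) and (1.1.6) give $\tau_\alpha([y_0]_\alpha)\leqslant\sigma/\ell_{Q'}=\hat s$. This proves (1.1.9) and (1.1.10).

*Step 5: Regularity.* By (1.1.10), $2-\|[y_0]_\gamma\|\geqslant(a/(2S))^\varepsilon$ for each ancestor $\gamma$ of $\alpha$. On the set where $2-\|\cdot\|\geqslant\frac12(a/(2S))^\varepsilon$, the function $\tau_*$ has Lipschitz constant at most $Ca^{-1-\varepsilon}$. Since $a_\gamma\geqslant a$, there is $c_1>0$, independent of $x$ and $a$, such that $\|y-y_0\|\leqslant c_1a^{2+\varepsilon}$ implies
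$$\tau_*([y]_\gamma)\leqslant\tau_*([y_0]_\gamma)+a/a_\gamma$$
for all these $\gamma$.

The same inequality holds with $\tau_\gamma$ in place of $\tau_*$. This follows by induction on the length of $\gamma$ from (1.1.3), the bound $N/\ell_Q\leqslant1/a_Q$, and the identity $[y]_\gamma=\varphi_Qv_P+a_Q[y]_{\gamma'}$, where $\gamma'$ is $\gamma$ followed by $(P,Q)$.

Taking $\gamma=\alpha$ gives $\tau_\alpha([y]_\alpha)\leqslant\hat s+1$. By (1.1.7), $g_{\tau_\alpha}$ takes the value $[y]_\alpha$ at a point of $H$ within $\sqrt\nu+2$ of $\hat x$. From (1.1.8) and (1.1.9) we conclude that
$$B(g(x),c_1a^{2+\varepsilon})\subset g\big(H\cap B(x,Ca^{1-6\varepsilon})\big) \tag{1.1.11}$$
for all $0<a\leqslant1$ and all $x\in H$ of height at most $S$.

Define $f(z+j,\pm s)=g(z,s)$ for $(z,s)\in H$ and $j\in\mathbb Z^\nu$. This is a locally finite sum of isometric copies of $g$ which are nonzero on disjoint open sets, so (i) and (ii) hold. By (1.1.11) and the choice of $\varepsilon$,
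$$d(x,f^{-1}(y))\leqslant C\|y-f(x)\|^{1/r}$$
whenever $|x_n|\leqslant S$ and $\|y-f(x)\|\leqslant\min\{c_1,1\}$. Since $S$ is arbitrary, (iii) follows. ∎

**REMARKS.** (1) The assumption $n\geqslant m+2$ was needed to have enough columns for the labels in $V$. The exponent $2$ arises because the set of values in a tube of width about $a$ grows at a rate about $a$ along the tube. Over a distance $a$ it gains about $a^2$.

(2) By the rank theorem, $Df$ cannot be continuous on any nonempty open set.

Neither threshold is a defect of the construction.

**THEOREM 1.5.** *Let $m\geqslant2$, and let $f$ be a locally Lipschitz open mapping from a nonempty open subset of $\mathbb R^n$ into $\mathbb R^m$. Suppose that $\operatorname{rank}Df\leqslant1$ almost everywhere. Then:*

(i) *$n\geqslant m+2$;*

(ii) *if $\int_0^1t\,dt/\delta(t)<\infty$, then $f$ is $\delta$-regular around no point. In particular it is nowhere regular of order $r<2$.*

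**PROOF:** If $n\leqslant m$, the range of $f$ is null by the area formula [**4**, 3.2.3], which contradicts openness. So $n\geqslant m+1$.

Let $\Delta$ be a closed cube in the domain. We use the following theorem of [**3**]: a Lipschitz mapping on a cube whose derivative has rank at most one almost everywhere factors as $\psi\circ h$, where $h\colon\Delta\to Z$ and $\psi\colon Z\to\mathbb R^m$ are Lipschitz and $Z$ is a metric tree. Replacing $Z$ by $h(\Delta)$, we may assume that $Z$ is compact. Let $L\geqslant1$ be a Lipschitz constant for both $\psi$ and $f|_\Delta$.

For $\eta>0$ let $Z_\eta$ be the subtree spanned by a finite $\eta$-net of $Z$. It has finite length, so $\psi(Z_\eta)$ is null in $\mathbb R^m$. Each component $W$ of $Z\setminus Z_\eta$ has a single boundary point, which belongs to $Z_\eta$, and $W$ lies within distance $\eta$ of that point. Denote the image of this point under $\psi$ by $y_W$. We then have the following fact.

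$(*)$ If a connected set $A\subset\Delta$ meets $h^{-1}(W)$ and $y_W\notin f(A)$, then $h(A)\subset W$ and $f(A)\subset B(y_W,L\eta)$.

(i) Suppose that $n=m+1$. Let $x\in\operatorname{int}\Delta$ be such that $y=f(x)$ is outside the null set $\bigcup_j\psi(Z_{1/j})$, and let $0<s<d(x,\partial\Delta)$. For $\eta=1/j$, let $W$ be the component containing $h(x)$. Let $O$ be the component of $\{f\neq y_W\}\cap\operatorname{int}B(x,s)$ containing $x$.

The closure of $O$ meets the sphere $\partial B(x,s)$. Otherwise $\|f-y_W\|$ would attain a positive maximum inside $O$, contrary to openness. By $(*)$, the sphere therefore contains a point at which $\|f-y\|\leqslant2L/j$. Letting $j\to\infty$, we see that it meets $f^{-1}(y)$.

This holds for all small $s$. Hence $\mathcal H^1(\Delta\cap f^{-1}(y))>0$ for almost every $y$ in the open set $f(\operatorname{int}\Delta)$. But the $m$-dimensional Jacobian of $f$ vanishes almost everywhere, which contradicts the coarea formula [**4**, 3.2.11].

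(ii) Suppose that $f$ is $\delta$-regular around $x_0$. Choose $\Delta$ and $\rho>0$ so that $B(x_0,3\rho)\subset\Delta$ and (0.1) holds for $x\in B(x_0,2\rho)$ and $t\leqslant\rho$. Let $0<\eta<\rho$. By openness there is $x_1\in B(x_0,\rho)$ with $f(x_1)\notin\psi(Z_\eta)$. Let $W$ be the component containing $h(x_1)$.

Suppose that $x_i\in B(x_0,2\rho)$, $h(x_i)\in W$ and $s_i=\|f(x_i)-y_W\|>0$. Then $s_i\leqslant L\eta$. By (0.1) there is $x_{i+1}\in B(x_i,s_i/(2L))$ with
$$s_{i+1}=s_i+\delta\big(cs_i/(2L)\big).$$
The mapping $f$ omits $y_W$ on this ball, so $(*)$ gives $h(x_{i+1})\in W$.

At most $1+2^{-j}/\delta(c2^{-j}/(2L))$ indices satisfy $2^{-j}<s_i\leqslant2^{1-j}$, and each of the corresponding steps has length at most $2^{-j}$. The total length of the steps is thus at most
$$\sum_{j:\,2^{-j}<L\eta}\Big(2^{-j}+\frac{4^{-j}}{\delta(c2^{-j}/(2L))}\Big).$$
By the assumption on $\delta$, this is less than $\rho$ when $\eta$ is small. The points then stay in $B(x_0,2\rho)$, and the procedure never stops. But each step increases $s_i$ by at least $\delta(cs_1/(2L))$, which contradicts $s_i\leqslant L\eta$. ∎

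For two equations, a derivative fails to be onto exactly when its rank is at most one. We obtain the following converse to the theorem of Graves, together with its limits.

**COROLLARY 1.6.** *Let $f\colon\mathbb R^n\to\mathbb R^2$ be locally Lipschitz and regular of order $r$ around $x_0$. If $n\leqslant3$ or $r<2$, then every neighbourhood of $x_0$ contains a set of positive measure on which $Df$ is onto. If $n\geqslant4$ and $r>2$, then $Df$ may exist everywhere and be onto nowhere.*

**PROOF:** By (0.1), $f$ is open on every sufficiently small open neighbourhood of $x_0$. Apply Theorem 1.5 there for the first assertion, and Theorem 1.1 for the second. ∎

Frankowska's variation of order $r$ (see [**5, 12**]) is the Kuratowski lower limit
$$f^r(x)=\liminf_{u\to x,\ t\downarrow0}\frac{f(B(u,t))-f(u)}{t^r}.$$
The next corollary shows that the high order test can succeed at every point of the space while the first order tests succeed at none.

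**COROLLARY 1.7.** *Let $m$, $n$, $r$ and $f$ be as in Theorem 1.1. At every $x\in\mathbb R^n$:*

(i) *$0\in\operatorname{int}f^r(x)$;*

(ii) *there is no $K$ such that $d(x,f^{-1}(y))\leqslant K\|y-f(x)\|$ for all $y$ near $f(x)$;*

(iii) *there are $y\neq f(x)$, arbitrarily close to $f(x)$, for which $x$ is a stationary point of the Euclidean residual $|f(\cdot)-y|$.*

**PROOF:** Assertion (i) follows from (0.1). Take a unit vector $e$ orthogonal to the range of $Df(x)$, and put $y=f(x)+te$ with $t>0$. This gives (iii). If the estimate in (ii) held, there would be $u\in f^{-1}(y)$ with $|u-x|=O(t)$. Then $t=\langle e,f(u)-f(x)\rangle=o(t)$, which is impossible. ∎

Linear regularity survives perturbations with small Lipschitz constant. For Hölder regularity, such a perturbation can reduce the entire range to a one-dimensional set.

**COROLLARY 1.8.** *Let $m\geqslant2$, $n\geqslant m+2$ and $r>2$, and let $f$ be the mapping constructed in Theorem 1.1. For every $\eta>0$ there is a differentiable mapping $e\colon\mathbb R^n\to\mathbb R^m$ with $\sup\|e\|+\oper{Lip}e<\eta$ such that the range of $f+e$ lies in a finite union of segments.*

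**PROOF:** Let $\mathcal F$ consist of the members of $\mathcal G$ whose ranges lie in finite unions of segments. The range of the first term of (1.1.4) lies in $\bigcup_{v\in V}[0,v]$, and this term is constant on each set $\Theta_P^{-1}(Q\times\mathbb R_+)$. If we keep finitely many terms of the sum and insert members of $\mathcal F$ in them, we therefore obtain a member of $\mathcal F$.

Since the sum converges in $\mathcal G$, the contraction of Step 2 preserves the families lying in the closure of $\mathcal F$. Hence $g$ lies in that closure. Extend an approximation of $g$ from $\mathcal F$ to $\mathbb R^n$ as in Step 5, and subtract $f$. ∎
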